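# SHARP BOUNDS ON THE PARALLEL TIME OF STABLE BLOCK ITERATIONS FOR CONSISTENT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study parallel methods that combine block Kaczmarz steps with scalar coefficients independent of the starting vector. Call such a method $(\gamma,M)$-stable if it enlarges the error by at most the factor $M$, on all systems and for all linear block solvers with contraction factor $\gamma$. Let the block projections be relaxed by $\omega\in(0,1]$, with $\omega\ge1-\gamma$. We prove that, for every consistent system, the least parallel time in which a stable method halves every initial error is

$$\min\Big\{\frac1{\omega\lambda},\ \frac1{(1-\gamma)\sqrt\lambda}\Big\}$$

up to factors depending only on $M$. Here $\lambda$ is the largest spectral gap of a weighted mean of the block projectors.

The asynchronous iteration of Elsner, Koltracht and Neumann and of Su is stable with $\gamma=M=1$. With exact block solves, and with a schedule and weights independent of the starting vector, it halves the worst-case error at most six times faster than one processor does, in root mean square, with a random order. For Su's inexact steps we obtain a bound that is also independent of the number of processors.

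## §1. Introduction

Let

$$Rx=f,\qquad 0\ne R\in\mathbb C^{n\times m},\tag{1.1}$$

be consistent, and let its equations be grouped into $p$ possibly overlapping blocks $R_j^*x=f_j$. Su [1] treats block $j$ by one of two steps. With $r=f_j-R_j^*x$, they are

$$Q_j(x)=x+\omega R_jC_j^{-1}r,\tag{1.2a}$$

$$Q_j(x)=x+\omega\frac{\|r\|^2}{\|R_jr\|^2}R_jr.\tag{1.2b}$$

In (1.2a), $R_j^*R_j$ is nonsingular and the splitting is P-regular, that is, $C_j+C_j^*-R_j^*R_j$ is positive definite. In (1.2b), $Q_j(x)=x$ when $r=0$. We allow $0<\omega\le1$. We call the step *exact* if $C_j=R_j^*R_j$, after redundant rows of the block have been deleted.

These steps enter the chaotic iteration

$$x_k=Q_{j_k}(x_{k-1})\tag{1.3}$$

and the asynchronous iteration

$$x_k=\alpha_kx_{k-1}+(1-\alpha_k)Q_{j_k}(x_{s_k}),\qquad s_k<k,\quad 0\le\alpha_k\le1.\tag{1.4}$$

Extending Elsner, Koltracht and Neumann [2], Su proves convergence of both for $\omega<1$, under conditions on the order, delays and weights. Iteration (1.4) is proposed because (1.3) cannot use several processors. We ask how much time it saves, and how much any equally safe scheme could save.

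Let $\Pi_j$ be the orthogonal projector onto the range of $R_j$, let $\mathcal X=N(R)^\perp$, and put

$$\lambda=\max_w\ \lambda_{\min}\Big(\sum_jw_j\Pi_j\Big|_{\mathcal X}\Big)\in(0,1],\tag{1.5}$$

where $w$ runs over probability vectors. One processor, projecting onto randomly chosen blocks, halves the root mean square error in $O(1/\lambda)$ steps (cf. [3]).

Our main result, Theorem 3.2, gives the optimal time stated in the abstract. In particular, for $\omega=1$ and fixed $M$, a method that tolerates block solvers with $1-\gamma\le\sqrt\lambda$ gains only a constant factor over one processor. This holds on every system, however many processors are used. Theorem 3.3 gives the consequence for (1.4), including the nonlinear step (1.2b).

The bounds concern the time needed to halve the worst-case error, not asymptotic rates. Apart from (1.2b), they do not cover coefficients computed from the iterates, as in conjugate gradients.

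Several earlier results are related. Elsner, Neumann and Vemmer [4] studied how the number of processors affects an asynchronous block Jacobi iteration with nonnegative matrices. For averaged random projections, the gain is known to come from an extrapolation factor that depends on the spectrum [5]. Liu, Wright and Sridhar [6] obtain nearly linear speedup for an asynchronous Kaczmarz method, with parameters restricted in terms of the matrix. Lower bounds for whole classes of methods, such as [7], are of square root order and hold for specially constructed problems. The effect of inexact solves on acceleration is analyzed in [8], and a worst-case trade-off for convex problems with absolute errors is proved in [9]. We know of no earlier bound that gives the dependence on $\gamma$ for each individual system.

Two special cases of our inequalities are known in other settings. For a single product of orthogonal projectors, Theorem 2.3 is a form of Gao's union bound [10]. Such bounds have been used to compare cyclic and random sweeps (see [11]). For commuting projectors and $\gamma=0$, Theorem 2.4 corresponds to the square root bound on the degree of a bounded polynomial in terms of block sensitivity [12] or its fractional version (see [13]). The idea of restricting a bounded polynomial to a one-parameter family of inputs comes from that literature.

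Section 2 contains the lower bounds. Section 3 gives algorithms that attain them and compares (1.4) with (1.3).

## §2. Lower Bounds for Block Paracontracting and Pseudocontracting Iterations

We write $\|\cdot\|$ for the 2-norm and $A^*$ for the conjugate transpose. Inequalities between Hermitian matrices refer to the positive semidefinite order. The *error* of $x$ is $x-x^\dagger$, where $x^\dagger$ is the solution of (1.1) nearest to $x_0$. As $x_0$ varies, its error $e_0$ runs through $\mathcal X$.

Both steps (1.2) leave the component of the error in $N(\Pi_j)$ unchanged. They multiply the norm of the other component by at most some $\gamma<1$ ([1, Lemma 2.1, Theorems 2.2 and 2.4]), which we call a *contraction factor*. Step (1.2a) multiplies the error by

$$P_j=I-\omega R_jC_j^{-1}R_j^*.$$

For an exact step, $P_j=I-\omega\Pi_j$.

For $0\le\gamma\le1$, let $\mathcal P_\gamma$ consist of all square matrices

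$$T=I-\Pi+\Delta,\qquad \Delta=\Pi\Delta\Pi,\quad\|\Delta\|\le\gamma,$$

where $\Pi$ is an orthogonal projector. Taking $\Pi=I$ shows that $\mathcal P_\gamma$ contains every matrix of norm at most $\gamma$.

A *linear method* starts from $x_0$ and may store any number of vectors. In one time unit it may apply any number of block steps, simultaneously, to stored vectors. Affine combinations of stored vectors and all communication are free. The schedule and the scalar coefficients may be tuned to the matrices $R_j$ and $C_j$, but may not depend on $x_0$ or $f$.

With steps (1.2a), the output at time $t$ has error $W(P_1,\dots,P_p)e_0$. Here $W$ is a polynomial of degree at most $t$ in noncommuting variables, and its coefficients sum to one. Every polynomial $W$ below is assumed to have coefficient sum one. We call $W$, or the method, *$(\gamma,M)$-stable* if

$$\|W(T_1,\dots,T_p)\|\le M\tag{2.1}$$

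for all $T_1,\dots,T_p\in\mathcal P_\gamma$ of equal order. Necessarily $M\ge1$.

For (1.3) and (1.4), $W$ is a convex combination of monomials. These iterations are therefore $(1,1)$-stable. The convergence proofs in [1] begin from this monotonicity.

**Remark.** Let $\gamma<1$. Every $T\ne I$ in $\mathcal P_\gamma$ comes from a step (1.2a) with $\omega=1$. Indeed, let the columns of $R_j$ be an orthonormal basis of the range of $\Pi$, and put $D=R_j^*\Delta R_j$ and $C_j=(I-D)^{-1}$. Then $C_j+C_j^*-I=C_j(I-DD^*)C_j^*$ is positive definite. Thus (2.1) asks that the same schedule and coefficients be safe for all systems and all P-regular splittings with contraction factor $\gamma$. By continuity, stability for every $\gamma<1$ with the same $M$ is equivalent to $(1,M)$-stability.

**Lemma 2.1.** *Let $W$ be $(\gamma,M)$-stable of degree at most $t$, with $\gamma>0$. If $\|T_j\|\le r$ for all $j$, where $r\ge\gamma$, then $\|W(T)\|\le M(r/\gamma)^t$.*

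*Proof.* The matrix function $z^tW(T/z)$ is a polynomial in $z$. On $|z|=r/\gamma$ its norm is at most $M(r/\gamma)^t$. Apply the maximum principle at $z=1$. ∎

**Lemma 2.2.** *Let $G_1,\dots,G_p$ be positive semidefinite on $\mathcal X$, and let $\mu=\max_w\lambda_{\min}(\sum_jw_jG_j|_{\mathcal X})$. There are nonzero $v_1,\dots,v_d\in\mathcal X$ such that*

$$\sum_i\|v_i\|^2=1,\qquad\sum_iv_i^*G_jv_i\le\mu\quad(1\le j\le p).$$

*Proof.* Let $Z$ run over the positive semidefinite operators on $\mathcal X$ of trace one. By the minimax theorem,

$$\mu=\max_w\min_Z\sum_jw_j\operatorname{tr}(ZG_j)=\min_Z\max_j\operatorname{tr}(ZG_j).$$

Write a minimizer as $\sum_iv_iv_i^*$. ∎

We first treat $\gamma=1$.

**Theorem 2.3.** *Let $W$ be $(1,M)$-stable of degree at most $t$, in any finite number of variables. Let $\|v\|=1$ and $g>0$, and suppose that the matrices $P_j$ satisfy*

$$|v^*(I-P_j)y|^2\le g\,(\|y\|^2-\|P_jy\|^2)\quad\text{for all }y.\tag{2.2}$$

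*Then $|1-v^*W(P)v|\le4Mtg$. If $M=1$, then $|1-v^*W(P)v|\le2tg$.*

*Proof.* We may assume $t\ge1$. Take $0<\delta<1$, put $\varepsilon=\sqrt{\delta/g}$, and add two coordinates by setting

$$X=\begin{bmatrix}\varepsilon v^*\\ I\\ 0\end{bmatrix},\qquad Y=\begin{bmatrix}0&I&\varepsilon v\end{bmatrix},\qquad T_j=I-X(I-P_j)Y.$$

Since $YX=I$, the map $P\mapsto I-X(I-P)Y$ preserves the identity, products and affine combinations. Hence $W(T)=I-X(I-W(P))Y$. The submatrix of $W(T)$ on the two added coordinates is

$$\begin{bmatrix}1&-c\\0&1\end{bmatrix},\qquad c=\frac\delta g\,(1-v^*W(P)v).\tag{2.3}$$

Next we estimate $\|T_j\|$. For $z=(a,x,b)$, put $y=Yz=x+\varepsilon bv$ and $s=\varepsilon v^*(I-P_j)y$. Expanding the norm and using (2.2), we get

$$\begin{aligned}\|T_jz\|^2-\|z\|^2&=2\operatorname{Re}\big((\bar b-\bar a)s\big)+|s|^2-(\|y\|^2-\|P_jy\|^2)\\&\le2(|a|+|b|)|s|-(\delta^{-1}-1)|s|^2\\&\le\frac\delta{1-\delta}(|a|+|b|)^2\le\frac{2\delta}{1-\delta}\|z\|^2.\end{aligned}$$

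By Lemma 2.1,

$$\|W(T)\|\le M\Big(\frac{1+\delta}{1-\delta}\Big)^{t/2}.\tag{2.4}$$

For $\delta=1/(2t)$ the right side is at most $\sqrt3M$. Since $|c|\le\|W(T)\|$, the first assertion follows.

The matrix in (2.3) has norm at least $1+|c|/2$. For $M=1$, (2.4) therefore gives $|c|/2\le t\delta+O(\delta^2)$. Divide by $\delta$ and let $\delta\to0$. ∎

For a relaxed projection $P=I-\omega\Pi$ we have $\|y\|^2-\|Py\|^2=\omega(2-\omega)\|\Pi y\|^2$. Consequently

$$|v^*(I-P)y|^2\le\frac\omega{2-\omega}\|\Pi v\|^2\,(\|y\|^2-\|Py\|^2).\tag{2.5}$$

For $\gamma<1$, combining Lemma 2.1 with Theorem 2.3 loses the exponential factor $\gamma^{-t}$. The next theorem avoids this loss. We rotate the blocks through a complex angle and let the block solver vary analytically with that angle.

**Theorem 2.4.** *Let $W$ be $(\gamma,M)$-stable of degree at most $t$. Let $P_j=I-\omega\Pi_j$, where the $\Pi_j$ are any orthogonal projectors, $0<\omega\le1$ and $\omega\ge1-\gamma$. Then every unit vector $v$ satisfies*

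$$|1-v^*W(P)v|\le150M\big(\omega t+(1-\gamma)^2t^2\big)\max_j\|\Pi_jv\|^2.\tag{2.6}$$

*Proof.* Put

$$\eta=1-\gamma,\qquad\tau=\omega t+\eta^2t^2,\qquad s=\max_j\|\Pi_jv\|^2.$$

We may assume $t\ge1$ and $s>0$. Note that $\gamma^{-1}\le\exp(2\eta)$ when $\gamma\ge1/2$.

1\) *Two easy cases.* Suppose $\tau<1/2$. Then $\eta t\le\omega t<1/2$, so $\gamma>1/2$ and $\gamma^{-t}<3$. By Lemma 2.1, $W$ is $(1,3M)$-stable. Theorem 2.3 and (2.5) bound the left side of (2.6) by $12M\omega ts$, which suffices.

From now on let $\tau\ge1/2$, and put $\rho=1/(4\sqrt\tau)<0.36$. On $[0,\rho]$ we have $\sin x\ge0.97x$. If $s\ge\sin^2\rho$, the right side of (2.6) exceeds $2M$. The left side is at most $1+M$, because $P_j\in\mathcal P_\gamma$. We may therefore assume

$$s=\sin^2\theta,\qquad0<\theta<\rho.$$

2\) *Rotation of the blocks.* Write $\|\Pi_jv\|=\sin\theta_j$ with $0\le\theta_j\le\theta$. If $\theta_j=0$, put $\Pi_j(\zeta)=\Pi_j$ for all $\zeta\in\mathbb C$. Otherwise,

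$$a_j:=\frac{\Pi_jv}{\sin\theta_j}=v\sin\theta_j+u_j\cos\theta_j$$

for a unit vector $u_j\perp v$. The projector $\Pi_j'=\Pi_j-a_ja_j^*$ annihilates $a_j$ and $v$, and hence also $u_j$. With $\zeta_j=\zeta\theta_j/\theta$, define

$$\Pi_j(\zeta)=\Pi_j'+(v\sin\zeta_j+u_j\cos\zeta_j)(v^*\sin\zeta_j+u_j^*\cos\zeta_j).$$

These matrix functions are entire, and they are orthogonal projectors for real $\zeta$. With $J=I-2vv^*$, they satisfy

$$\Pi_j(\theta)=\Pi_j,\qquad\Pi_j(0)v=0,\qquad\Pi_j(-\zeta)=J\Pi_j(\zeta)J.$$

Since $|\sin z|^2+|\cos z|^2=\cosh(2\operatorname{Im}z)$, we also have

$$\|\Pi_j(\zeta)\|\le\cosh(2\operatorname{Im}\zeta).\tag{2.7}$$

Consider

$$\phi(\zeta)=v^*W\big(I-\omega\Pi_1(\zeta),\dots,I-\omega\Pi_p(\zeta)\big)v.$$

This function is even and entire, with $\phi(0)=1$ and $\phi(\theta)=v^*W(P)v$. By stability, $|\phi|\le M$ on the real axis.

3\) *Growth away from the real axis.* We claim that

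$$|\phi(\zeta_0)|\le M\exp\big(t(6\eta y+8\omega y^2)\big)\quad\text{if }y=|\operatorname{Im}\zeta_0|\le1.\tag{2.8}$$

Since $\phi$ is even and the real case is settled, we may assume $\operatorname{Im}\zeta_0=y>0$.

First let $\gamma<1/2$. The function $\phi$ is a finite combination of exponentials $\exp(i\kappa\zeta)$ with $-2t\le\kappa\le2t$. Thus $\exp(2it\zeta)\phi(\zeta)$ is bounded in the upper half-plane. By the Phragmén–Lindelöf principle it is bounded there by $M$. Hence $|\phi(\zeta_0)|\le M\exp(2ty)$, and (2.8) follows from $\eta>1/2$.

Now let $\gamma\ge1/2$. Put

$$h(\zeta)=\frac{\zeta-\zeta_0}{\zeta-\bar\zeta_0},\qquad\beta(\zeta)=\eta+(\omega-\eta)(1-h(\zeta)),\qquad T_j(\zeta)=I-\beta(\zeta)\Pi_j(\zeta).$$

The function $\psi(\zeta)=v^*W(T(\zeta))v$ is analytic and bounded on the strip $0\le\operatorname{Im}\zeta\le1$. Since $\beta(\zeta_0)=\omega$, we have $\psi(\zeta_0)=\phi(\zeta_0)$.

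For real $\zeta$ we have $|h|=1$, so

$$|1-\beta|=|1-\omega+(\omega-\eta)h|\le1-\eta=\gamma.$$

Hence $T_j(\zeta)\in\mathcal P_\gamma$, and $|\psi|\le M$ on the real axis.

On the line $\operatorname{Im}\zeta=1$ we have $|1-h|=2y/|\zeta-\bar\zeta_0|\le2y$. By (2.7) and $\cosh2<4$,

$$\|T_j(\zeta)\|\le1+4(\eta+2\omega y).$$

Lemma 2.1 then gives $|\psi|\le M\exp\big(t(6\eta+8\omega y)\big)$ on that line. Hadamard's three lines theorem, applied at height $y$, yields (2.8).

4\) *Conclusion.* We have $\eta t\le\sqrt\tau$ and $\omega t\le\tau$. For $|\zeta_0|\le\rho$, the exponent in (2.8) is therefore at most $6/4+8/16=2$. So $|\phi-1|\le8.4M$ on this disc. The function $(\phi(\zeta)-1)/\zeta^2$ is entire, and the maximum principle gives

$$|\phi(\theta)-1|\le8.4M\frac{\theta^2}{\rho^2}\le\frac{8.4\cdot16}{0.97^2}M\tau s\le150M\tau s.\qquad∎$$

We now apply these inequalities to the given system.

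**Theorem 2.5.** *Apply a $(\gamma,M)$-stable linear method of time $t$ to (1.1), using exact steps with $\omega\ge1-\gamma$. For some initial error $e_0\ne0$, the final error $e$ satisfies*

$$\|e\|\ge\Big(1-150M\big(\omega t+(1-\gamma)^2t^2\big)\lambda\Big)\|e_0\|.$$

*Proof.* Take $v_1,\dots,v_d$ from Lemma 2.2 with $G_j=\Pi_j$, and stack them into one unit vector. Apply Theorem 2.4 to this vector and the projectors $\operatorname{diag}(\Pi_j,\dots,\Pi_j)$. This gives

$$\sum_i\|v_i\|\,\|W(P)v_i\|\ge\Big|\sum_iv_i^*W(P)v_i\Big|\ge1-150M\big(\omega t+(1-\gamma)^2t^2\big)\lambda.$$

Since $\sum_i\|v_i\|^2=1$, one of the $v_i$ serves as $e_0$. ∎

For $\gamma=1$ we can treat all the steps of [1]. If block $j$ uses (1.2a), put

$$K_j=\omega^{-1}(C_j+C_j^*)-R_j^*R_j,\qquad G_j=R_jK_j^{-1}R_j^*.$$

P-regularity makes $K_j$ positive definite. If block $j$ uses (1.2b), put $G_j=\frac\omega{2-\omega}\Pi_j$. Let $\mu>0$ be the number defined in Lemma 2.2 for these $G_j$. When every step is exact or of type (1.2b), $\mu=\omega\lambda/(2-\omega)$.

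**Theorem 2.6.** *Let each block use (1.2a) or (1.2b). In (1.4), let $j_k$, $s_k$ and $\alpha_k$ be arbitrary but independent of $x_0$, and let every block step take at least one time unit. If $x_k$ is available at time $t$, then for some $e_0\ne0$ its error satisfies*

$$\|e_k\|\ge(1-2t\mu)\|e_0\|.$$

*If all steps are of type (1.2a), the same holds for every $(1,M)$-stable linear method of time $t$, with $1-4Mt\mu$ in place of $1-2t\mu$.*

*Proof.* We first show that each application of $Q_j$ multiplies the current error by a contraction $P$ satisfying

$$|v^*(I-P)y|^2\le v^*G_jv\,(\|y\|^2-\|Py\|^2)\quad\text{for all }v,y.\tag{2.9}$$

For (1.2a), put $z=\omega C_j^{-1}R_j^*y$. Then

$$(I-P_j)y=R_jz,\qquad\|y\|^2-\|P_jy\|^2=z^*K_jz,\tag{2.10}$$

and (2.9) is the Cauchy–Schwarz inequality.

Step (1.2b) maps an error $e$ to $(I-\omega\pi)e$, where $\pi$ projects orthogonally onto the span of $R_jR_j^*e$. Since $\pi\le\Pi_j$, (2.9) follows from (2.5).

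Now give each block step used in computing $x_k$ its own variable. The resulting polynomial $W$ is a convex combination of monomials of degree at most $t$, and so is $(1,1)$-stable. It does not depend on $x_0$.

Take $v_1,\dots,v_d$ from Lemma 2.2, and run the iteration from each of these initial errors. Let $P_l^{(i)}$ be the matrix of the $l$th block step in the $i$th run, and let $e^{(i)}$ be the final error of that run. By (2.9) and the Cauchy–Schwarz inequality, the matrices $\operatorname{diag}(P_l^{(1)},\dots,P_l^{(d)})$ and the stacked vector $(v_1,\dots,v_d)$ satisfy (2.2) with $g=\mu$. Theorem 2.3 gives

$$\sum_i\|v_i\|\,\|e^{(i)}\|\ge1-2t\mu,$$

and we finish as in Theorem 2.5. For the last assertion, use the polynomial of the method and the matrices $\operatorname{diag}(P_j,\dots,P_j)$. ∎

**Remark.** Let $R=[I_p\ \ 0]$, with one row per block and exact steps with $\omega=1$. Then $\lambda=\mu=1/p$. Although the equations are uncoupled, (1.4) needs time at least $p/4$ to halve every error, and one processor solves the system in time $p$. The method $W=I-\sum_j(I-P_j)$ solves it in one time unit and is $(1,2p-1)$-stable. So the linear dependence on $M$ in Theorems 2.3–2.6 cannot be improved.

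## §3. Algorithms

Let $w$ attain the maximum in (1.5). Two synchronous algorithms together attain the lower bound of Theorem 2.5. The first is Cimmino's method.

**Block Simultaneous Algorithm:**

$$x_k=\sum_jw_jQ_j(x_{k-1}).\tag{3.1}$$

The second is Nesterov's accelerated method, in the form of [14], with inner iterations on the blocks. Each inner iteration starts from the previous correction. Such warm starts are a standard device (cf. [15]); here they keep the number of inner steps independent of $\lambda$.

For $\gamma<1$ put

$$\ell=\Big\lceil\frac{\ln8}{1-\gamma}\Big\rceil,\qquad S_k=\frac{k^2}{36},\qquad a_k=S_k-S_{k-1},\qquad\nu_k=\frac{a_k}{S_k}.$$

**Block Accelerated Algorithm:** Start with $z_0=x_0$ and $u_{j,0}=0$. For $k\ge1$, compute

$$\begin{aligned}y_k&=(1-\nu_k)x_{k-1}+\nu_kz_{k-1},\\u_{j,k}&=y_k-Q_j^{\,\ell}(y_k-u_{j,k-1}),\qquad j=1,\dots,p\ \text{ in parallel},\\z_k&=z_{k-1}-a_k\sum_jw_ju_{j,k},\\x_k&=(1-\nu_k)x_{k-1}+\nu_kz_k.\end{aligned}\tag{3.2}$$

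Here $Q_j^{\,\ell}$ denotes $\ell$ successive steps. Each $u_{j,k}$ is a difference of two stored vectors, so (3.2) uses only block steps and affine combinations. The iterate $x_N$ is available at time $N\ell$.

**Theorem 3.1.** *If the steps, of type (1.2a) or (1.2b), have contraction factor $\gamma<1$, then (3.2) satisfies*

$$\|e_N\|\le\min\Big\{1,\ \frac6{N\sqrt\lambda}\Big\}\|e_0\|\qquad(N\ge1).$$

*Moreover, (3.2) is $(\gamma,1)$-stable.*

*Proof.* Translate so that $x^\dagger=0$. Put $A=\sum_jw_j\Pi_j$ and $|x|^2=x^*Ax\le\|x\|^2$. By induction, $u_{j,k}$ lies in the range of $\Pi_j$. Since $\gamma^\ell\le1/8$,

$$\|u_{j,k}-\Pi_jy_k\|\le\tfrac18\|u_{j,k-1}-\Pi_jy_k\|.\tag{3.3}$$

For $k\ge1$ put $r_{j,k}=u_{j,k}-\Pi_jx_k$, and define nonnegative numbers by

$$\sigma_k^2=S_k\sum_jw_j\|r_{j,k}\|^2,\qquad D_k^2=a_k|x_k|^2+S_{k-1}|x_k-x_{k-1}|^2,\qquad Z_k=\|z_k-z_{k-1}\|.$$

Set $\sigma_0=0$.

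We have $\|y_k-x_k\|=\nu_kZ_k\le2Z_k/k$. For $k\ge2$, (3.3) and the triangle inequality give

$$\frac{\sigma_k}{\sqrt{S_k}}\le\frac18\Big(\frac{\sigma_{k-1}}{\sqrt{S_{k-1}}}+|x_k-x_{k-1}|\Big)+\frac9{4k}Z_k.$$

For $k=1$ the same holds with $|x_1|$ in place of the bracket. Since $\sqrt{S_k}\le2\sqrt{S_{k-1}}$ for $k\ge2$, and $\sqrt{S_1}\,|x_1|=D_1$, we obtain

$$\sigma_k\le\tfrac14(\sigma_{k-1}+D_k)+\tfrac38Z_k\qquad(k\ge1).$$

Take Euclidean norms over $1\le k\le N$. This gives $\|\sigma\|\le\frac13\|D\|+\frac12\|Z\|$, and hence

$$2\sum_{k=1}^N\sigma_k^2\le\sum_{k=1}^N\big(\tfrac49D_k^2+Z_k^2\big).\tag{3.4}$$

Now let $E_k=\|z_k\|^2+S_k|x_k|^2$. From (3.2),

$$\|z_{k-1}\|^2-\|z_k\|^2=Z_k^2+2\operatorname{Re}\Big(Ax_k+\sum_jw_jr_{j,k}\Big)^*(a_kz_k).$$

Also $a_kz_k=a_kx_k+S_{k-1}(x_k-x_{k-1})$. This identity gives

$$2\operatorname{Re}\,(Ax_k)^*(a_kz_k)=S_k|x_k|^2-S_{k-1}|x_{k-1}|^2+D_k^2,\qquad|a_kz_k|\le\sqrt{S_k}\,D_k.$$

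Because $r_{j,k}$ lies in the range of $\Pi_j$, the modulus of $\sum_jw_jr_{j,k}^*(a_kz_k)$ is at most $\sigma_kD_k$. Therefore

$$E_{k-1}-E_k\ge Z_k^2+D_k^2-2\sigma_kD_k\ge Z_k^2+\tfrac12D_k^2-2\sigma_k^2.$$

Summing and using (3.4), we get $E_N\le E_0=\|x_0\|^2$ for every $N$.

In particular $\|z_k\|\le\|x_0\|$ for all $k$. Since $x_N$ is a convex combination of $z_1,\dots,z_N$, it follows that $\|x_N\|\le\|x_0\|$. The argument so far applies to any matrices in $\mathcal P_\gamma$ and any initial vector, which proves stability.

For the given system, $x_N\in\mathcal X$, and so $\lambda\|x_N\|^2\le|x_N|^2\le36\|x_0\|^2/N^2$. ∎

**Theorem 3.2.** *Let (1.1) be any consistent system with any choice of blocks. Let $0\le\gamma\le1$ and $M\ge1$, and use exact steps with $0<\omega\le1$ and $\omega\ge1-\gamma$. Let $t^*$ be the least time in which a $(\gamma,M)$-stable linear method halves every initial error. Then*

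$$\frac L{600M}\le t^*\le41L,\qquad L=\min\Big\{\frac1{\omega\lambda},\ \frac1{(1-\gamma)\sqrt\lambda}\Big\},$$

*where the second term is infinite for $\gamma=1$.*

*Proof.* By Theorem 2.5, halving every error in time $t$ requires

$$\omega t+(1-\gamma)^2t^2\ge\frac1{300M\lambda}.$$

One of the two terms is then at least $1/(600M\lambda)$. This gives the lower bound.

Algorithm (3.1) is $(1,1)$-stable and satisfies $\|e_t\|\le(1-\omega\lambda)^t\|e_0\|$. Hence $t^*\le2/(\omega\lambda)$. For $\gamma<1$, the exact steps have contraction factor $1-\omega\le\gamma$, so Theorem 3.1 gives

$$t^*\le\Big\lceil\frac{12}{\sqrt\lambda}\Big\rceil\ell\le\frac{41}{(1-\gamma)\sqrt\lambda}.\qquad∎$$

Finally we compare the two algorithms of [1] when both use the same block steps.

**Theorem 3.3.** *Under the assumptions of Theorem 2.6, suppose that an iterate of (1.4) available at time $t$ halves every initial error. Define $c$ in either of the following ways.*

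1. *If all steps are of type (1.2a), with $C_j$ Hermitian and $\omega R_j^*R_j\le bC_j$ for some $b<2$, put $c=(2-b)^2$.*
2. *If all steps, of either type, have contraction factor $\gamma<1$, put $c=(1-\gamma)^2$.*

*Then (1.3), with the $j_k$ drawn independently from a suitable distribution, satisfies*

$$\mathbb E\|e_k\|^2\le\exp\Big(-\frac{ck}{4t}\Big)\|e_0\|^2\quad\text{for every }e_0\in\mathcal X.\tag{3.5}$$

*If all steps are of type (1.2a), one fixed order of length $\lceil4c^{-1}t\ln(4n)\rceil$ halves every initial error.*

*Proof.* Let $y'$ be the error obtained from the error $y$ by step $j$. We claim that

$$\|y\|^2-\|y'\|^2\ge c\,y^*G_jy.\tag{3.6}$$

In case 1, put $B_j=\omega R_jC_j^{-1}R_j^*$, so that $0\le B_j\le bI$. The left side of (3.6) equals $y^*(2B_j-B_j^2)y$, which is at least $(2-b)y^*B_jy$. Also $K_j\ge(2-b)C_j/\omega$, so $G_j\le B_j/(2-b)$. This proves (3.6).

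In case 2, the left side is at least $(1-\gamma^2)\|\Pi_jy\|^2$. It suffices to show $G_j\le\frac{1+\gamma}{1-\gamma}\Pi_j$. This is clear for (1.2b). For (1.2a), (2.10) gives

$$\|R_jz\|^2\le(\|\Pi_jy\|+\|\Pi_jy'\|)^2\le\frac{1+\gamma}{1-\gamma}\big(\|\Pi_jy\|^2-\|\Pi_jy'\|^2\big)=\frac{1+\gamma}{1-\gamma}z^*K_jz.$$

Here $z$ takes all values as $y$ varies. Thus $\|G_j\|=\|R_jK_j^{-1/2}\|^2\le\frac{1+\gamma}{1-\gamma}$, and the claim follows from $G_j=\Pi_jG_j\Pi_j$.

Draw the blocks with weights attaining $\mu$. By (3.6), each step multiplies the expected squared error by at most $1-c\mu$. Theorem 2.6 gives $\mu\ge1/(4t)$, which proves (3.5).

For linear steps, sum (3.5) over an orthonormal basis of $\mathcal X$. The expected squared Frobenius norm of the error matrix on $\mathcal X$ is then at most $n\exp(-ck/(4t))$. For the stated length this is at most $1/4$, so some order has error matrix of norm at most $1/2$. ∎

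For exact steps we may take $b=\omega$, so that $c\ge1$. Thus $6t$ random sequential steps halve the root mean square error. In every case $c$ depends only on the individual block steps, and not on the number of processors.

**Remark.** Suppose every block has $q$ rows and uses the Gauss–Seidel splitting, so that a block step costs $q$ row projections. Then $K_j$ dominates the diagonal of $R_j^*R_j$, and $G_j$ is at most the sum of the projectors onto the rows of the block. Hence $\mu\le q\lambda_1$, where $\lambda_1$ is (1.5) for blocks of one row. If (1.4) halves every error in time $t$, then $\lambda_1\ge1/(4qt)$. One processor therefore halves the root mean square error with $6qt$ random row projections, however ill-conditioned the blocks are.

The logarithm for a fixed order in Theorem 3.3 is necessary.

**Theorem 3.4.** *For every $q\ge1$ there is a system with $n=\binom{2q}q$ equations and $2q$ blocks such that, with exact steps, (1.4) halves every error in time at most $11/\omega$, while every fixed order in (1.3) needs more than $\frac12\log_2n$ steps.*

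*Proof.* Let $p=2q$ and $R=[I_n\ \ 0]$. Label the rows by the $q$-element subsets $F$ of $\{1,\dots,p\}$. Block $j$ consists of the rows with $j\in F$.

Any $q$ sequential steps avoid all the blocks in some $F$, and so leave coordinate $F$ unchanged. Since $n\le4^q$, the assertion on (1.3) follows.

In (1.4), give each block its own processor and use the cyclic order. Take $s_k=k-p$ and $\alpha_k=\alpha=1-1/p$, with $x_k=x_0$ for $k\le0$. Then $x_k$ is available at time $\lceil k/p\rceil$. The error matrix is diagonal, and its entry $\xi_k\in[0,1]$ in position $F$ satisfies, for $k\ge p$,

$$\xi_k=\alpha^p\xi_{k-p}+\frac1p\sum_{i=0}^{p-1}\alpha^i\big(1-\omega\mathbf 1_{\{j_{k-i}\in F\}}\big)\xi_{k-i-p}.$$

Exactly $q$ of the indicators equal one, and $\alpha^i\ge1/3$ for $i<p$. Hence

$$\xi_k\le(1-\omega/6)\max_{k-2p<i\le k-p}\xi_i.$$

By induction, $\xi_k\le(1-\omega/6)^s$ for $k>(2s-1)p$. Every error is therefore halved by time $2\lceil6\ln2/\omega\rceil\le11/\omega$. ∎
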